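# PREDICTION IS NOT CAPTURE: WHAT A VERIFIER MUST REPORT FOR SAME-POOL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier can predict its targets perfectly and still leave a selector unable to retain a correct answer. Consider keeping $m$ of $K$ candidates using the exact conditional means of $d$ features of hidden correctness. Scores, co-failure rates and all other regression targets have this form. We determine the best worst-case fraction of optimal coverage, over all features and all selectors. For $K\ge m^7$ and $d=K^r$, with $r$ up to a constant multiple of $m$, it is $1-\exp(-\Theta(r^2/m))$. A report of polynomial size therefore guarantees only $\Theta(1/m)$, the order obtained by keeping one candidate. A constant fraction takes $K^{\Theta(\sqrt m)}$ numbers. Retraining on new targets is slow to help: for $K=m^2$, a constant fraction needs $\Omega(\log\log m)$ stages of polynomial size. A known convex loss with $K$ outputs attains $1-1/e$. We prove that, in large pools, no convex loss or adaptive procedure of size $K^{3-\delta}$ improves this by more than $O(1/m)$. All bounds allow unlimited computation and exact real-valued predictions.

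## 1 INTRODUCTION

Retaining several candidates helps only if they succeed on different occasions. Take twelve candidates in two blocks of six, and retain six. In one block, candidates are independently correct with probability .2. In the other, all six are correct with probability .04, and otherwise exactly one is, chosen uniformly. The blocks are independent. Their coverages are 73.8% and 100%, yet exchanging them changes no score and no pairwise statistic (Table 1).

Table 1: Two constructed laws that agree on every single candidate and every pair.

| Law | One given candidate correct | One given pair correct | Block 1 coverage | Block 2 coverage |
|---|---|---|---|---|
| A | .20 | .04 | 1.000 | .738 |
| B | .20 | .04 | .738 | 1.000 |

The choice of subset matters in practice. Anonymous (2027) audit nine pairs of LLM selectors. In each, the correct candidates missed by both selectors outweigh anything a gate between them could add. They call this loss *missed capture*. Their dependence-aware selectors use scores and pairwise quantities, and they suggest higher moments as an extension. In Table 1, a single well-chosen statistic would also remove the ambiguity. This raises the design question left by their audit: *is there a manageable set of quantities which, predicted perfectly, always lets a selector capture the opportunity in its pool?*

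We show that there is none, and we determine how large the set must be.

**Contributions.** Theorem 1 gives the trade-off between report size and coverage, up to constants in the exponent. Ordinary moments attain it, so no learned or engineered targets have a better worst-case order. Theorem 3 bounds procedures that choose new targets after seeing earlier predictions. Theorem 4 shows that $1-1/e$ is the limit for every convex objective of subcubic size, which includes every parametrization by a $K\times K$ kernel.

**Relation to prior work.** Linial & Nisan (1990) and Kahn et al. (1996) approximate the probability of one given union from low-order intersections. The attainable half of Theorem 1 follows from these polynomial methods and from Buhrman et al. (1999). Our contribution is the converse, which concerns choosing a subset and holds for arbitrary real features.

Earlier selection barriers restrict the observations to values of the objective. Downie et al. (2022) prove an $r/m$ barrier for general submodular functions evaluated on sets of size $r$. Balkanski et al. (2017) prove a $K^{-1/5+\epsilon}$ barrier for coverage from polynomially many sampled values. Our block family develops their idea of good and bad blocks built from Bernoulli mixtures. Balkanski & Singer (2018) use hidden layers to bound rounds of submodular value queries. An arbitrary feature is stronger than a value query. For example, it can discard every pool with many correct candidates.

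Our method for hiding a subset adapts the pattern-matrix argument of Sherstov (2011). Dagan & Feldman (2020) use related moment matching against one round of statistical queries, and ask for multi-round bounds in convex optimization. Theorem 3 gives such a bound.

The convex relaxation in Theorem 4 is known (Ageev & Sviridenko, 2004; Karimi et al., 2017). The $1-1/e$ barrier of Feige (1998) is computational and does not restrict a selector with unlimited time. Calibration-dimension bounds such as those of Ramaswamy & Agarwal (2016) and Zhang (2026) concern exact optimality. We borrow the subgradient observation behind them. We also use the extremal pairwise-independent union (see Ramachandra & Natarajan, 2020), planted in the manner of Feldman et al. (2015).

## 2 MEASURING WHAT A REPORT CAN CAPTURE

### 2.1 FIX THE POOL, THE REPORT, AND THE ENDPOINT

Let $C\subseteq[K]$ be the hidden set of correct candidates, and let $p$ be its conditional law given the public state $G$. The endpoint is retained-set coverage:

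$$\operatorname{cov}_p(A)=p(C\cap A\ne\emptyset),\qquad \operatorname{opt}(p)=\max_{|A|=m}\operatorname{cov}_p(A). \tag{E}$$

The benchmark $\operatorname{opt}(p)$ is attainable from public information. It does not use the realized labels.

A *feature* is any function $f:2^{[K]}\to\mathbb R$. We write $p(f)$ for its mean. A *report of size $d$* is the vector $p(\phi)$, where $\phi$ is a fixed list of $d$ features. This is the output of a Bayes-optimal regression of $\phi(C)$ on $G$. The features $\mathbf 1\{T\subseteq C\}$ give the *moments* $p[T]=p(T\subseteq C)$, of order $|T|$.

A *selector* is any randomized map from reports to $m$-sets. A *$t$-stage procedure* obtains $t$ reports, each of size at most $d$, before selecting. The features of each stage are determined by the earlier reports. With $\widehat A$ denoting the selected set, define

$$\rho_t(K,m,d)=\sup_{\text{procedures}}\ \inf_{p:\,\operatorname{opt}(p)>0}\ \frac{\mathbb E\operatorname{cov}_p(\widehat A)}{\operatorname{opt}(p)}. \tag{F}$$

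Reports are exact, features may be unbounded, and computation is free. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are absolute.

### 2.2 REPORT SIZE AND THE COVERAGE IT GUARANTEES

**Theorem 1 (Capture law).** *There are absolute constants $c,c'>0$ such that, for all integers $K\ge m^7$ and $1\le r\le cm$,*

$$1-e^{-cr^2/m}\ \le\ \rho_1(K,m,K^r)\ \le\ 1-e^{-c'r^2/m}. \tag{L}$$

*The moments of order at most $r$ attain the left side.*

For fixed $r$, the guarantee is of order $1/m$. Keeping the single most probable candidate already guarantees $1/m$, by a union bound. Thus, in the worst case, the other $m-1$ slots and any polynomial amount of dependence information add only a constant factor. For any fixed ratio strictly between zero and one, $K^{\Theta(\sqrt m)}$ numbers are necessary and sufficient.

The proof has three steps. We first build laws with equal low-order moments and different best subsets. We then hide them at random positions among rarely correct candidates, so that any given bounded feature barely separates them. A small correction finally makes their reports exactly equal. Appendix B gives the details, which also yield a statement about the audit itself.

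**Corollary 2 (Perfect prediction with almost total missed capture).** *Let $m\ge4$, $K\ge m^7$ and $r\ge1$. For any list $\phi$ of $K^r$ features, there is a law of $(G,C)$ with the following properties. Some selector based on $G$ has coverage $1-O(r^2/m)$. Any baseline and proposal computed from $\mathbb E[\phi(C)\mid G]$ have missed capture $1-O(r^2/m)$. Every gate between them has coverage $O(r^2/m)$.*

*Proof.* Take $G$ uniform on $[m]$, and give $C$ the conditional law $p'_G$ constructed in Appendix B.2. The report is constant. By (S), the best set for each $G$ has average coverage $1-O(r^2/m)$, while every fixed set has average coverage $O(r^2/m)$. A union bound over the two actions finishes the proof. □

## 3 TWO REPAIRS BEYOND A SINGLE REPORT

### 3.1 WHAT CAN RETRAINING RECOVER?

A natural repair inspects the first report and then trains on new targets. It might predict success conditional on the failure of a provisional subset. No fixed number of such repairs is enough, even when the pool is only polynomially larger than the retained set.

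**Theorem 3 (Limit of staged reports).** *There is an absolute constant $c>0$ with the following property. For $t,d\ge1$ and $K\ge m$, put*

$$u=\big\lfloor \min\{m,K/m\}^{\,8^{-(t+1)}}\big\rfloor .$$

*If $t\log(9d)\le c\sqrt u$, then every $t$-stage procedure with $d$ features per stage has a law $p$ on which*

$$\operatorname{opt}(p)\ge1-\frac6u,\qquad \mathbb E\operatorname{cov}_p(\widehat A)\le\frac{13}{u}. \tag{T}$$

For fixed $t$ and $K\ge m^{1+\delta}$, coverage is polynomially small even when $d$ is exponential in a small power of $m$. Now take $K=m^2$, polynomial $d$, and $t\le\frac14\log_2\log m$. Then $u$ exceeds every fixed power of $\log m$ for large $m$, so $\rho_t\to0$. A constant ratio therefore needs $\Omega(\log\log m)$ stages. A standard doubling procedure shows that $O(\log K)$ stages suffice (Appendix C.4).

### 3.2 TRAIN THROUGH THE SELECTION OBJECTIVE

A second repair lets the loss couple the candidates. Write $x(C)=\sum_{i\in C}x_i$ and solve

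$$\min\Big\{\mathbb E_p\,(1-x(C))_+\ :\ x\ge0,\ \textstyle\sum_i x_i=m\Big\}. \tag{H}$$

Draw $m$ candidates independently with probabilities $x_i/m$, and pad the result to size $m$. This set meets $C$ with probability at least $1-e^{-x(C)}\ge(1-1/e)\min\{1,x(C)\}$. Comparing $x$ with the indicator of an optimal set gives the known ratio $1-1/e$. By Theorem 3, for $K=m^2$, problem (H) cannot be solved even to additive error $1/2$ in $o(\log\log m)$ stages of polynomial size.

Can a richer loss do better? Let a *rule* assign to each law a nonempty set of permitted randomized selections. Call it *$d$-determined* if, for every law $p_0$, there are $d$ features and one selection that is permitted at every law with the same feature means as $p_0$. This class contains:

- procedures with any number of stages and $d$ features in total;
- rules that decode a stationary point of a differentiable loss with $d$ parameters;
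- rules that decode a minimizer, over a convex set, of a finite convex loss on $\mathbb R^d$.

In the last two cases we assume that the stated point exists. For a stationary point, the features are the coordinates of the gradient. For a minimizer, choose subgradients $g(C)$ whose $p_0$-mean certifies optimality. The same certificate holds whenever $p(g)=p_0(g)$.

Let $\rho_*(K,m,d)$ be the best ratio that a $d$-determined rule guarantees over all laws and all permitted selections.

**Theorem 4 (Limit of trained objectives).** *For every $\delta\in(0,2]$ there is $b_\delta$ such that, if $m\ge3$, $K\ge m^{b_\delta}$ and $K\le d\le K^{3-\delta}$, then*

$$1-\frac1e\ \le\ \rho_*(K,m,d)\ \le\ 1-\frac1e+O\Big(\frac1m\Big). \tag{Q}$$

The left side is attained by (H). Appendix D proves the right side.

## 4 WHAT THE BOUNDS RESOLVE IN LLM SELECTION

Table 2 compares the designs. Moving from $K$ outputs to $K^2$ outputs does not change the worst-case order in either setting. Moving from fixed regression targets to (H) gains a factor of order $m$.

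Table 2: Best guaranteed fraction of $\operatorname{opt}(p)$, for $K$ a sufficiently large power of $m$.

| Design | Size | Guarantee |
|---|---|---|
| Scores, or scores and pairwise moments | at most $K^2$ | $\Theta(1/m)$ |
| Any fixed regression targets | $K^r$ | $1-e^{-\Theta(r^2/m)}$ |
| A fixed number $t$ of stages | polynomial | $O(m^{-8^{-(t+1)}})$ |
| Best convex objective | $K$ to $K^{3-\delta}$ | $1-1/e+O(1/m)$ |

The first row includes robust selectors that optimize over all laws consistent with given pairwise moments. It applies even when those moments are exact.

**Scope.** These are asymptotic worst-case results. They do not explain a particular experiment at $m=4$, where exact pairwise moments already guarantee .64 (Appendix B.4). The hard laws allow many distinct candidates to be correct together. If at most one known answer class can be correct, coverage is additive and scores suffice. Random features read with infinite precision are outside our model, as is a verifier that returns samples of $C$.

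## 5 DISCUSSION AND CONCLUSION

An audit that finds missed capture points toward a better proposal. Our results show which changes can carry a general guarantee. Exact prediction of fixed targets cannot, unless there are $K^{\Omega(\sqrt m)}$ of them. A bounded number of retraining stages cannot either. Coupling the candidates in the loss does, and its simplest form is essentially optimal among objectives of subcubic size.

Two questions remain open. For $K=m^2$, we locate the necessary number of stages only between orders $\log\log m$ and $\log m$. We also do not know whether the barrier in Theorem 4 extends from exponent three to every polynomial size.

## REFERENCES

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 2004.

Anonymous. Coverage is not conversion: A same-pool audit of LLM selection. Submitted to ICLR, 2027.

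B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. In *STOC*, 2017. arXiv:1512.06238.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

J.-P. Berrut and L. N. Trefethen. Barycentric Lagrange interpolation. *SIAM Review*, 46, 2004.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020. arXiv:1911.04014.

A. Downie, B. Gharesifard, and S. L. Smith. Submodular maximization with limited function access. arXiv:2201.00724, 2022.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

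V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *STOC*, 2015.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16, 1996.

M. R. Karimi, M. Lucic, H. Hassani, and A. Krause. Stochastic submodular maximization: The case of coverage functions. In *NeurIPS*, 2017.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. arXiv:2006.00516, 2020.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Information and Computation*, 8, 2008.

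M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

**Guide to the appendix.** Appendix A proves three tools. Appendices B, C and D prove Theorems 1, 3 and 4, and can be read in any order.

## A THREE TOOLS

For a signed measure $\mu$ on sets, write $\|\mu\|=\sum_C|\mu(C)|$ and $\mu[T]=\sum_{C\supseteq T}\mu(C)$. For laws, $\mathrm{TV}(p,q)=\|p-q\|/2$. Let $\mu\vee\nu$ be the image of $\mu\otimes\nu$ under union. This operation is bilinear, with identity $\delta_\emptyset$. The law $\mathrm{Ber}_U(z)$ includes each element of $U$ independently with probability $z$. We write $\mathsf T_R$ for the Chebyshev polynomial of degree $R$.

### A.1 EXACT REPORTS FROM APPROXIMATE ANSWERS

**Lemma 5.** *Fix a $t$-stage procedure with $d$ features per stage, and let $\tau>0$. There is a deterministic $t$-stage simulator that requests at most $d+1$ features per stage, each with values in $[-1,1]$. If every request $f$ is answered within $\tau$ of $p(f)$, the simulator outputs the procedure's exact reports on some law $p'$ with $\mathrm{TV}(p,p')\le(9d)^t\tau$.*

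*Proof.* We induct on $t$, with error bound $\epsilon_t$ and $\epsilon_0=0$. Let $\phi$ be the first-stage features, and put $v(C)=(1,\phi(C))$. Choose $C_1,\dots,C_k$, with $k\le d+1$, whose vectors form a basis of $\operatorname{span}\{v(C)\}$ with largest absolute determinant. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). Cramer's rule gives

$$v(C)=\sum_j f_j(C)v(C_j),\qquad |f_j|\le1.$$

The first coordinate gives $\sum_jf_j=1$. Request the $f_j$, and call the answers $y_j$. Put $\sigma=\tau+2\epsilon_{t-1}$ and $a_j=y_j+\sigma$, so that $\sum_ja_j\ge1$. For a law $q$, define

$$\Lambda q=\frac{q+\sum_j(a_j-q(f_j))\delta_{C_j}}{\sum_ja_j}.$$

Then $(\Lambda q)(\phi)=\sum_ja_j\phi(C_j)/\sum_ja_j$ for every $q$. Output this as the first report.

The map $\Lambda$ is affine. Each later feature mean under $\Lambda q$ is therefore the mean of a known feature under $q$. The remaining stages thus form a $(t-1)$-stage procedure on $q$, extended arbitrarily to impossible reports. Simulate it by induction. This gives its exact reports on a law $q$ with $\mathrm{TV}(p,q)\le\epsilon_{t-1}$.

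For that law, $0\le a_j-q(f_j)\le2\sigma$. Hence $p'=\Lambda q$ is a law, and $\mathrm{TV}(p',q)\le2(d+1)\sigma$. We may take $\epsilon_t=\epsilon_{t-1}+2(d+1)\sigma$. Then $\epsilon_t+\tau\le(4d+5)(\epsilon_{t-1}+\tau)$, which proves the bound. If invalid answers make a step undefined, the simulator continues in any fixed way. □

### A.2 SPARSE NOISE HIDES HIGH-ORDER STRUCTURE

**Lemma 6.** *Let $\psi$ be a signed measure on subsets of $[n]$. Suppose that $\psi[T]=0$ for $|T|\le R$, and $|\psi[T]|\le az^{|T|}$ for all $T$. Let $\iota:[n]\to U$ be a uniform injection, and let $0<\beta<1$. If*

$$h:=\frac{(zn)^2}{\beta|U|}\le\frac14,$$

*then every $f:2^U\to[-1,1]$ satisfies $\mathbb E_\iota\big|(\iota\psi\vee\mathrm{Ber}_U(\beta))(f)\big|\le ah^{R/2}$.*

*Proof.* Expand $f=\sum_T\widehat f(T)\chi_T$ in the orthonormal basis for $\mathrm{Ber}_U(\beta)$:

$$\chi_T(C)=\prod_{i\in T}\frac{\mathbf 1\{i\in C\}-\beta}{\sqrt{\beta(1-\beta)}}.$$

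Under $\delta_{C_0}\vee\mathrm{Ber}_U(\beta)$, the mean of $\chi_T$ is $((1-\beta)/\beta)^{|T|/2}$ if $T\subseteq C_0$, and zero otherwise. Therefore

$$(\iota\psi\vee\mathrm{Ber}_U(\beta))(f)=\sum_{T\subseteq[n],\ |T|>R}\psi[T]\Big(\frac{1-\beta}\beta\Big)^{|T|/2}\widehat f(\iota T).$$

For $|T|=k$, Parseval's identity gives $\mathbb E|\widehat f(\iota T)|\le\binom{|U|}k^{-1/2}$. Also $\binom nk^2/\binom{|U|}k\le(n^2/|U|)^k$. Level $k$ thus contributes at most $ah^{k/2}$. Sum over $k>R$, using $\sqrt h\le1/2$. □

### A.3 EXTRAPOLATION TO ZERO

**Lemma 7.** *For $R\ge1$, put $z_0=1/(8R^2)$ and $z_i=z_0+(1-z_0)\sin^2(i\pi/(2R))$ for $0\le i\le R$. There are weights $\lambda_i$ such that $\sum_i\lambda_iP(z_i)=P(0)$ for every polynomial $P$ of degree at most $R$. They satisfy*

$$\|\lambda\|:=\sum_i|\lambda_i|\le2,\qquad \sum_i|\lambda_i|(z_i/z_0)^{1/4}=O(1).$$

*Proof.* Take the Lagrange weights at zero. The nodes are the Chebyshev extrema of $[z_0,1]$. By the barycentric formula (Berrut & Trefethen, 2004), $\lambda_i$ is proportional to $(-1)^i/z_i$, with an extra factor $1/2$ at $i=0$ and $i=R$. The signs alternate, so extrapolating the Chebyshev polynomial of this interval gives

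$$\|\lambda\|=\mathsf T_R\Big(\frac{1+z_0}{1-z_0}\Big)=\cosh\big(2R\operatorname{artanh}\sqrt{z_0}\big)\le\cosh1<2.$$

Consequently $|\lambda_i|\le2|\lambda_0|z_0/z_i\le4z_0/z_i$. Since $\sin(\pi x/2)\ge x$ on $[0,1]$, we have $z_i/z_0\ge1+i^2$. The second sum is at most $4\sum_{i\ge0}(1+i^2)^{-3/4}$. □

## B PROOF OF THE CAPTURE LAW

Taking $c\le1/4$ lets us assume $m\ge4$. For laws $p_1,\dots,p_J$, define

$$V=\frac1J\sum_b\operatorname{opt}(p_b),\qquad W=\max_{|A|\le m}\frac1J\sum_b\operatorname{cov}_{p_b}(A).$$

If these laws have the same report, no selector based on it has ratio above $W/V$.

### B.1 FROM EQUAL MOMENTS TO EQUAL REPORTS

**Proposition 8.** *Let $J\le m\le n\le m^2$ and $K\ge m^7$. Let $p_1,\dots,p_J$ be laws on subsets of $[n]$ with equal moments through order $R=56r$. For any $K^r$ features on $2^{[K]}$, there are laws $p'_1,\dots,p'_J$ with identical reports whose values satisfy*

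$$V'\ge V-\epsilon,\qquad W'\le W+\frac1m+\epsilon,\qquad V'-W'\ge\frac{V-W}2-2\epsilon,$$

*where $\epsilon=9K^{-r}$.*

*Proof.* Put $\beta=m^{-2}$ and $\widetilde p_b=\iota p_b\vee\mathrm{Ber}_{[K]}(\beta)$, for a uniform injection $\iota:[n]\to[K]$. Apply Lemma 5 with $t=1$ and $\tau=K^{-2r}$. The simulator makes at most $2K^r$ requests, which do not depend on $\iota$.

Apply Lemma 6 to $p_b-p_1$, with $a=z=1$. Here $h\le m^6/K\le K^{-1/7}\le1/4$. Every request $f$ therefore has $\mathbb E|\widetilde p_b(f)-\widetilde p_1(f)|\le K^{-4r}$. By Markov's inequality, the probability that some difference exceeds $\tau$ is at most $2mK^{-r}<1$. Fix an injection for which none does.

The answers $\widetilde p_1(f)$ are now valid for every $\widetilde p_b$. Lemma 5 gives laws $p'_b$ with one common report and $\mathrm{TV}(p'_b,\widetilde p_b)\le\epsilon$. Finally, put $\kappa=(1-\beta)^m\ge1-1/m$. Every $m$-set satisfies

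$$\operatorname{cov}_{\widetilde p_b}(A)=1-\kappa+\kappa\operatorname{cov}_{p_b}(\iota^{-1}A).$$

Thus $V'\ge1-\kappa+\kappa V-\epsilon$ and $W'\le1-\kappa+\kappa W+\epsilon$. The three claims follow. □

### B.2 SMALL REPORTS: ONE GOOD BLOCK AMONG MANY

Partition $[m^2]$ into blocks $H_1,\dots,H_m$ of size $m$. Under law $b$, the correct set will usually be one member of $H_b$. A rare component will conceal $b$ from the moments. The difficulty is to make one component of mass $O(R^2/m)$ serve all blocks.

Use the nodes and weights of Lemma 7. The signed measure $\xi=\sum_j(\lambda_j/z_j)(\delta_{z_j}-\delta_0)$ on $[0,1]$ satisfies

$$\xi(\theta^k)=\mathbf 1\{k=1\},\qquad0\le k\le R.$$

For $z\in[0,1]$, define a law $\omega_z$ on $[0,1]$ as follows. Draw $\ell\ge0$ with probability $\pi_\ell=(1-2^{-1/2})2^{-\ell/2}$. Independently draw $j$ with probability $|\lambda_j|/\|\lambda\|$. Return

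$$\theta=z_jX,\qquad X\sim\operatorname{Bin}\big(\lfloor1/z_j\rfloor,\ z4^{-\ell}\big).$$

For $k\ge1$, the moment $\omega_z(\theta^k)$ is a polynomial in $z$ of degree at most $k$ with no constant term. This follows from the same property of binomial moments.

We next show that a multiple of each $\omega_{z_i}$ dominates $|\xi|$. Put $\ell(i)=\lfloor\log_4(z_i/z_0)\rfloor$. When $z=z_i$ and $\ell=\ell(i)$, the binomial success probability lies in $[z_0,4z_0]$ and is at most $1/2$. The number of trials lies in $[1/(2z_j),1/z_0]$. Conditional on this $\ell$ and on $j$,

$$\Pr(X=0)\ge e^{-8},\qquad \Pr(X=1)\ge e^{-8}z_0/(2z_j).$$

Using $\|\lambda\|\le2$ and $|\xi(\{0\})|\le2/z_0$, we obtain

$$|\xi|\le w_i\,\omega_{z_i},\qquad w_i=\frac{4e^8}{z_0\pi_{\ell(i)}}.$$

On $[0,1]^m$, define

$$\Omega=\sum_i|\lambda_i|w_i\,\omega_{z_i}^{\otimes m},\qquad \zeta_b=\sum_i\lambda_i\,\omega_{z_i}^{\otimes(b-1)}\otimes\xi\otimes\omega_{z_i}^{\otimes(m-b)}.$$

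Then $|\zeta_b|\le\Omega$, and $\zeta_b$ has total mass zero. Since $2^{\ell(i)/2}\le(z_i/z_0)^{1/4}$, Lemma 7 shows that $\Omega$ has mass $w=O(R^2)$.

For $\theta\in[0,1]^m$, let $\mathrm{Ber}(\theta)$ include each member of $H_a$ independently with probability $\theta_a$. The following is a probability law:

$$p_b=\frac1{m+w}\Big(\sum_{x\in H_b}\delta_{\{x\}}+\int\mathrm{Ber}(\theta)\,d(\Omega-\zeta_b)(\theta)\Big).$$

Take $1\le|T|\le R$, and put $k_a=|T\cap H_a|$. The moment of $T$ contributed by $\zeta_b$ is

$$\xi(\theta^{k_b})\sum_i\lambda_i\prod_{a\ne b}\omega_{z_i}(\theta^{k_a})=\mathbf 1\{k_b=1\}\,\mathbf 1\{k_a=0\text{ for all }a\ne b\}.$$

Here we applied Lemma 7 to a polynomial of degree at most $R$. This cancels the moment of the singleton sum. All $p_b$ therefore have the same moments through order $R$.

Block $H_b$ gives $V\ge m/(m+w)$. Every set satisfies $\operatorname{cov}_{p_b}(A)\le(|A\cap H_b|+w)/(m+w)$, so $W\le(1+w)/(m+w)$. Proposition 8 now gives an absolute constant $c_1$ and laws $p'_b$ with identical reports such that

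$$V'\ge1-c_1r^2/m,\qquad W'\le c_1r^2/m. \tag{S}$$

If $c_1r^2/m\le1/4$, then $\rho_1\le2c_1r^2/m\le1-e^{-4c_1r^2/m}$.

### B.3 LARGE REPORTS: A FORCED HALF AND AN AMBIGUOUS HALF

We use the following result (Buhrman et al., 1999; see also de Wolf, 2008). Let $\deg_\gamma(\mathrm{OR}_k)$ be the least degree of a real polynomial within $\gamma$ of the OR function at every point of $\{0,1\}^k$. With absolute constants,

$$\deg_\gamma(\mathrm{OR}_k)=\Theta\big(\sqrt{k\log(1/\gamma)}\big),\qquad 2^{-k}\le\gamma\le1/3. \tag{D}$$

Suppose $c_1r^2/m>1/4$. Put $k=\lceil m/2\rceil$, $\ell=m-k$ and $\gamma=e^{-c_2r^2/m}$. Choose $c_2$ large and then $c$ small. For $r\le cm$, this ensures

$$\max\{2^{-k},e^{-r}\}\le\gamma\le1/3,\qquad \deg_\gamma(\mathrm{OR}_k)>56r.$$

Let $F$ be a set of size $k$. Linear programming duality gives a signed measure on subsets of $F$ with norm one, zero moments through order $56r$, and integral of OR above $\gamma$. Double its negative and positive parts. This gives laws $\nu_0,\nu_1$ with equal moments through that order and $\nu_0(\emptyset)-\nu_1(\emptyset)>2\gamma$.

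Add disjoint groups $H_1,H_2$ of size $\ell$, and put $n=k+2\ell$. For $b\in\{1,2\}$, define $p_b$ by drawing one candidate $i$ uniformly. If $i\in F$, set $C=\{i\}$. Otherwise set $C=\{i\}\cup D$, where $D\sim\nu_0$ if $i\in H_b$, and $D\sim\nu_1$ if not. The two laws have equal moments through order $56r$.

Replacing a retained member of $H_1\cup H_2$ by a missing member of $F$ loses at most $1/n$ and gains at least $1/n$. Thus $W$ is attained by an $m$-set containing $F$. Such a set fails exactly when $i$ is one of the $\ell$ omitted candidates and $D=\emptyset$. Hence

$$W=1-\frac\ell n\cdot\frac{\nu_0(\emptyset)+\nu_1(\emptyset)}2,\qquad V\ge1-\frac\ell n\,\nu_1(\emptyset).$$

Since $\ell/n\ge1/4$, we have $V-W\ge\gamma/4$. Proposition 8 gives

$$1-\rho_1\ge\gamma/8-18K^{-r}\ge\gamma/16,$$

using $\gamma\ge e^{-r}$ and $K\ge4^7$. Because $r^2/m>1/(4c_1)$, the factor $1/16$ can be absorbed into the exponent. This proves the right side of (L).

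### B.4 MOMENTS ATTAIN THE LAW

Suppose a polynomial $P$ of degree at most $r$ on $\{0,1\}^m$ has $P(0)=0$ and $\alpha\le P(x)\le1$ for $x\ne0$. For each $m$-set $A$, the mean of $P(C\cap A)$ lies between $\alpha\operatorname{cov}_p(A)$ and $\operatorname{cov}_p(A)$. It is determined by the moments of orders $1$ to $r$, which number at most $K^r$. Maximizing it over $A$ guarantees ratio $\alpha$.

Following Linial & Nisan (1990), put $a=\mathsf T_r(\frac{m+1}{m-1})\ge1+2r^2/m$ and

$$P(x)=\frac{a-\mathsf T_r\big(\frac{m+1-2|x|}{m-1}\big)}{a+1}.$$

This gives $\alpha=(a-1)/(a+1)\ge r^2/(m+r^2)$, which suffices when $r^2/m$ is bounded. At $r=2$, the value is $\alpha=4m/(m+1)^2$.

When $r^2/m$ exceeds a large constant, (D) gives a degree-$r$ approximation $P_0$ to OR with error $\gamma=e^{-c_3r^2/m}$, for an absolute $c_3>0$. Then $P=(P_0-P_0(0))/(1+2\gamma)$ has $\alpha\ge1-4\gamma$. This proves the left side of (L). □

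## C PROOF OF THE STAGE BOUND

Taking $c$ small forces $u$ to exceed any required absolute constant. Apply Lemma 7 with $R=\lfloor\sqrt{u/8}\rfloor\ge\sqrt u/4$. All nodes then lie in $[1/u,1]$.

### C.1 A CHAIN OF HIDDEN SUBPOOLS

Choose a uniform chain $U_0\subset U_1\subset\dots\subset U_{t+1}=[K]$ with

$$|U_0|=m,\qquad |U_j|=mu^{8^j}\quad(1\le j\le t).$$

The definition of $u$ gives $K\ge mu^{8^{t+1}}$. Set $\beta=1/(um)$. For $0\le j\le t$, put

$$y_j=u^{8^j}/m\le1/2,\qquad w_j=(1-1/u)u^{-j}.$$

Let $Q_0=\mathrm{Ber}_{U_0}(y_0)$. For $1\le j\le t$, define

$$N_{j,i}=\mathrm{Ber}_{U_j}(y_jz_i),\qquad Q_j=\sum_i\frac{|\lambda_i|}{\|\lambda\|}N_{j,i}.$$

Each layer is concealed by the next. For $0\le j<t$, put

$$\Psi_j=w_j(Q_j-\delta_\emptyset)\vee\Big(\delta_\emptyset-\sum_i\lambda_iN_{j+1,i}\Big),$$

and define the signed measure of total mass one

$$\mu=\delta_\emptyset+\sum_{j<t}\Psi_j+w_t(Q_t-\delta_\emptyset).$$

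The measure $\Psi_j$ depends only on $(U_j,U_{j+1})$ and is supported on subsets of $U_{j+1}$. For $C_0,T\subseteq U_{j+1}$,

$$(\delta_{C_0}\vee N_{j+1,i})[T]=(y_{j+1}z_i)^{|T\setminus C_0|}.$$

Lemma 7 therefore shows that $\Psi_j[T]=0$ for $|T|\le R$. Also, $\Psi_j$ is a combination of product laws with inclusion probabilities at most $2y_{j+1}$, and its coefficients have absolute sum at most six. Thus $|\Psi_j[T]|\le6(2y_{j+1})^{|T|}$. Finally,

$$\frac{(2y_{j+1}|U_{j+1}|)^2}{\beta|U_{j+2}|}\le4u^{1-4\cdot8^{j+1}}\le e^{-2}.$$

Let $f:2^{[K]}\to[-1,1]$ be determined by $U_{j+2},\dots,U_{t+1}$. Condition on those sets, and average $f$ over the noise outside $U_{j+2}$. The pair $(U_j,U_{j+1})$ is the image of a fixed pair under a uniform injection into $U_{j+2}$. Lemma 6 gives

$$\mathbb E\big|(\Psi_j\vee\mathrm{Ber}_{[K]}(\beta))(f)\big|\le6e^{-R}. \tag{I}$$

### C.2 THE SIGNED MEASURE IS ALMOST A LAW

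Let $L_{j,i}$ be the density of $Q_j\vee N_{j+1,i}$ with respect to $N_{j+1,i}$. Expanding $\mu$ gives

$$\mu=u^{-(t+1)}\delta_\emptyset+w_0Q_0+\sum_{j<t}\sum_iw_j|\lambda_i|\Big(\frac1{u\|\lambda\|}-\operatorname{sgn}(\lambda_i)(L_{j,i}-1)\Big)N_{j+1,i}. \tag{P}$$

We claim that, under $N_{j+1,i}$,

$$\mathbb E\big(|L_{j,i}-1|-\tfrac1{2u}\big)_+\le e^{-u/3}.$$

By convexity, it suffices to replace $Q_j$ by $\mathrm{Ber}_{U_j}(y)$ with $y\le y_j$. Put $z=y_{j+1}z_i\ge y_{j+1}/u$. The density is then $L=\prod_{x\in U_j}(1+X_x)$. The $X_x$ are independent, equal to $y(1-z)/z$ with probability $z$, and equal to $-y$ otherwise. They have mean zero, and

$$|X_x|\le y/z\le u^{-6},\qquad \sum_x\mathbb EX_x^2\le|U_j|y^2/z\le u^{1-5\cdot8^j}\le u^{-4}.$$

For $s=\pm u^2$, Taylor's theorem gives $(1+X_x)^s\le1+sX_x+s^2X_x^2$. Hence $\mathbb EL^s\le e$. The claimed expectation is at most

$$\mathbb E\big[L\mathbf 1\{L>1+\tfrac1{2u}\}\big]+\Pr\big(L<1-\tfrac1{2u}\big)\le e\big(1+\tfrac1{2u}\big)^{1-u^2}+e\big(1-\tfrac1{2u}\big)^{u^2}\le e^{-u/3}.$$

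The negative parts of the terms in (P) thus have total mass at most $2e^{-u/3}$. Let $p_*$ be the normalized positive part of $\mu$, so that $\|p_*-\mu\|\le4e^{-u/3}$. The double sum in (P) has signed mass $\sum_{j=1}^tw_j\le1/u$. It follows that

$$\|p_*-Q_0\|\le3/u+8e^{-u/3}\le4/u.$$

The hard law is $p=p_*\vee\mathrm{Ber}_{[K]}(\beta)$. Under $Q_0$, the set $U_0$ fails with probability at most $e^{-u}$. The noise adds at most $m\beta=1/u$ to the coverage of any $m$-set $A$. Therefore

$$\operatorname{opt}(p)\ge1-\frac5u,\qquad \operatorname{cov}_p(A)\le\frac um|A\cap U_0|+\frac5u. \tag{V}$$

### C.3 EACH STAGE REVEALS ONE SUBPOOL

Run the simulator of Lemma 5 with $\tau=e^{-R/2}$. For small $c$,

$$(9d)^t\tau\le e^{(c-1/8)\sqrt u}\le1/u.$$

At stage $s$, answer each request by its integral under

$$\Big(\mu-\sum_{j\le t-s}\Psi_j\Big)\vee\mathrm{Ber}_{[K]}(\beta).$$

This measure depends only on $U_{t-s+1},\dots,U_{t+1}$. By induction, the requests at stage $s$ depend only on $U_{t-s+2},\dots,U_{t+1}$. Thus (I) applies to every omitted $\Psi_j$.

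Each answer has expected error at most $6te^{-R}+4e^{-u/3}\le10te^{-R}$. By Markov's inequality, the probability that some error exceeds $\tau$ is at most

$$10t^2(d+1)\tau\le10(9d)^t\tau\le1/2.$$

Apply the procedure's selector to the simulated reports. These reports are determined by $U_1,\dots,U_t$. Given those sets, $U_0$ is a uniform $m$-subset of $U_1$, so $\mathbb E|\widehat A\cap U_0|\le mu^{-8}$. By (V), $\mathbb E\operatorname{cov}_p(\widehat A)\le6/u$.

Some chain therefore has all answers valid and expected coverage at most $12/u$. For this chain, Lemma 5 supplies a law $p'$ within total variation $1/u$ of $p$ on which the simulated reports are exact. This law satisfies (T). □

The distribution of $p$ does not depend on the procedure. The same argument therefore covers randomly chosen $[-1,1]$-valued features when answers have tolerance at least $e^{-\sqrt u/8}$.

### C.4 LOGARITHMICALLY MANY STAGES SUFFICE

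We include the standard doubling argument for comparison. The first stage obtains the largest marginal $p_{\max}$. One of the values $v=2^ip_{\max}$, $0\le i\le\log_2m$, satisfies $\operatorname{opt}(p)/2\le v\le\operatorname{opt}(p)$. Run the following for all these values in parallel.

Start with $x_i=m/(2K)$. At each stage, request $a_i=p(i\in C,\ x(C)<1)$, and double every $x_i$ with $a_i>v/(2m)$. If the total would exceed $m$, scale down the increments to reach $m$ and stop. Increments $\Delta_i\le x_i$ raise $\Phi=\mathbb E\min\{2,x(C)\}$ by at least $\sum_i\Delta_ia_i$. Stopping therefore gives $\Phi\ge v/4$.

Each $a_i$ is nonincreasing and vanishes once $x_i\ge1$. If the run does not stop, all $a_i\le v/(2m)$ after $\lceil\log_2(2K/m)\rceil$ stages. Then $\operatorname{opt}(p)\le\Phi+v/2$. In both cases, the correct value of $v$ gives $\mathbb E\min\{1,x(C)\}\ge\operatorname{opt}(p)/16$. One more stage identifies the best run. Increase its $x$ to total $m$ and round as in Section 3.2.

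## D PROOF OF THE BOUND FOR TRAINED OBJECTIVES

Put $\theta=1/(m-1)$ and $p_0=\mathrm{Ber}_{[K]}(\theta)$. A $d$-determined rule supplies $d$ features and a selection $\widehat A$ at $p_0$. Let $\mathcal V$ be the span of those features and the constants. Its dimension is $D\le2K^{3-\delta}$. The selection is permitted at every law that agrees with $p_0$ on $\mathcal V$. Norms and inner products below refer to $p_0$.

**Planted laws.** For an $m$-set $A$, define $p_A$ as follows. Inside $A$, all candidates are correct with probability $\theta^2$, and each singleton has probability $\theta-\theta^2$. These probabilities sum to one. Candidates outside $A$ are independently correct with probability $\theta$.

Then $\operatorname{opt}(p_A)=1$, and $p_A$ agrees with $p_0$ through order two. Use the orthonormal basis of Lemma 6, with bias $\theta$. The density of $p_A$ is

$$1+\sum_{k\ge3}\psi_A^k,\qquad \psi_A^k=a_k\sum_{T\subseteq A,\ |T|=k}\chi_T,\qquad |a_k|\le m^{k/2}.$$

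The last bound holds because $a_k=p_A(\chi_T)$ and $|\chi_T|\le m^{k/2}$. For uniform $A$ and any $g$ with $\|g\|_2=1$, the Cauchy–Schwarz inequality gives

$$\mathbb E_A\langle\psi_A^k,g\rangle^2\le m^k\binom mk^2\Big/\binom Kk\le(m^3/K)^k. \tag{C}$$

**Distance to agreement.** Let $p'_A$ be a law that agrees with $p_0$ on $\mathcal V$ and is closest to $p_A$ in total variation. Then $1-\mathrm{TV}(p'_A,p_A)$ is the value of a linear program. It maximizes the mass of $\alpha$, subject to $0\le\alpha\le p_A$, $\alpha'\ge0$, and agreement of $\alpha+\alpha'$ with $p_0$ on $\mathcal V$. The dual minimizes $p_0(f)+p_A((1-f)_+)$ over nonnegative $f\in\mathcal V$. Hence

$$\mathrm{TV}(p'_A,p_A)=\max_{f\in\mathcal V,\ f\ge0}\big\{p_A(\min\{f,1\})-p_0(f)\big\}. \tag{U}$$

Only functions with $\|f\|_1\le1$ can give a positive value.

**Truncation.** By Auerbach's lemma, $\mathcal V$ has a basis $f_1,\dots,f_D$ with $\|f_j\|_1=1$ in which every coefficient of $f$ has absolute value at most $\|f\|_1$. Let $E=\{\sum_j|f_j|\le mD\}$. Markov's inequality gives $p_0(E^c)\le1/m$. The part of $p_A$ with $|C\cap A|=1$ has density $(1-\theta)^{-(m-2)}\le e$. Therefore

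$$p_A(E^c)\le\theta^2+e/m\le4/m.$$

Take a nonnegative $f\in\mathcal V$ with $\|f\|_1\le1$, and put $g=f\mathbf 1_E$. Then $\|g\|_1\le1$ and $\|g\|_\infty\le mD$. Write $g^{=k}$ for its degree-$k$ component. We have

$$p_A(\min\{f,1\})-p_0(f)\le\frac4m+\sum_{k\ge3}\langle\psi_A^k,g^{=k}\rangle.$$

**Dimension count.** We use biased hypercontractivity (O'Donnell, 2014, Chapter 10). For $\theta\le1/2$ and $s\ge2$, every polynomial $P$ of degree $k$ satisfies $\|P\|_s\le((s-1)/\theta)^{k/2}\|P\|_2$. Take $s=16/\delta$. Applying Hölder's inequality to $\|g^{=k}\|_2^2=\langle g,g^{=k}\rangle$ gives

$$\|g^{=k}\|_2\le(sm)^{k/2}\|g\|_{s/(s-1)}\le(sm)^{k/2}(mD)^{1/s}.$$

Let $\Pi_k$ be the orthogonal projection onto $\{(f\mathbf 1_E)^{=k}:f\in\mathcal V\}$. This space has dimension at most $D$ and does not depend on $A$. Summing (C) over an orthonormal basis gives $\mathbb E_A\|\Pi_k\psi_A^k\|_2\le\sqrt D\,(m^3/K)^{k/2}$. For every admissible $f$,

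$$\langle\psi_A^k,g^{=k}\rangle\le\|\Pi_k\psi_A^k\|_2\,(sm)^{k/2}(mD)^{1/s}.$$

The right side does not involve $f$. Substituting in (U), we obtain

$$\mathbb E_A\mathrm{TV}(p'_A,p_A)\le\frac4m+\sqrt D\,(mD)^{1/s}\sum_{k\ge3}\Big(\frac{sm^4}K\Big)^{k/2}.$$

For large $b_\delta$, we have $mD\le K^4$ and $sm^4/K\le1/4$. The last term is then at most $3s^{3/2}m^6K^{-\delta/4}\le1/m$. The mean distance is at most $5/m$.

**Conclusion.** The selection $\widehat A$ is independent of $A$, so it meets $A$ with probability at most $m^2/K\le1/m$. When it misses $A$, its coverage under $p_A$ is $1-(1-\theta)^m$. It is permitted at every $p'_A$. Any ratio $\rho$ guaranteed by the rule therefore satisfies

$$\rho\,(1-5/m)\le1-(1-\theta)^m+6/m.$$

Since $(1-\theta)^m=1/e-O(1/m)$ and $\rho\le1$, this proves (Q). □
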